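\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\title{\bf On the Convergence of Basis Function Lower Bounds for Constrained
Linear Quadratic Regulator Problems: M\"untz Conditions and Perron Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Testing the dynamics and the constraints against exponential basis functions
gives lower bounds on the cost of the infinite-horizon constrained linear
quadratic regulator. We show that these bounds converge to the true cost for all
feasible problems exactly when the nonnegative combinations of the basis
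functions are dense in the positive cone of $L^1$. Completeness of the basis does
not suffice. If the real exponents stay away from zero, we obtain a necessary and
sufficient condition outside one borderline configuration. It is explicit unless
the slowest real exponent is simple, where it reduces to the classical
M\"untz--Sz\'asz problem. In the borderline configuration the answer depends on
arithmetic: for the simple exponents $\rho$ and $\rho\pm i\theta^{-j}$, $j\ge0$,
with $\rho>0$ and $\theta>1$, convergence holds if and only if $\theta$ is a weak
Perron number.
\end{abstract}

\section{Outline}
Muehlebach and D'Andrea \cite{MD18} bound the cost of a constrained linear
quadratic regulator problem from below by imposing the dynamics and the
constraints only against test functions spanned by $s$ basis functions. We ask
for which bases these bounds converge to the true cost on the infinite horizon.
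In \cite[Prop.~3.6]{MD16} convergence is derived from a hypothesis on the limits
of the constraint sets, and \cite[Lemma~7.1]{MD18} addresses this hypothesis for
dense bases whose span is an algebra. That excludes, for instance, the Laguerre
and the Kautz functions.

Sec.~\ref{Sec:Not} fixes the setting. Sec.~\ref{Sec:Red} shows that the question
is a M\"untz problem for \emph{nonnegative} functions, and that any failure is
already visible for a stable system with two states and a bounded input.
Sec.~\ref{Sec:Conv} gives the criterion in terms of the exponents
(Thm.~\ref{Thm:Main}), provided that the real exponents stay away from zero and
apart from one borderline configuration. Sec.~\ref{Sec:Perron} settles this
configuration for geometrically decreasing frequencies (Thm.~\ref{Thm:Perron}).
The bounds converge if the ratio is $2$ or the golden ratio, but not always if it
is $3/2$ or $3-\sqrt2$. Sec.~\ref{Sec:Ex} applies the results to common bases.

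The M\"untz--Sz\'asz theorems, surveyed in \cite{Almira}, concern the linear span
of the exponentials. Nonnegative combinations are studied in probability as
matrix-exponential densities, with exponents that are chosen freely, see for
example \cite{BP}. We know of no earlier criterion for the positive cone with
prescribed complex exponents. Classical tools are credited where they are used.

\section{Notation}\label{Sec:Not}
Function spaces and integrals refer to $[0,\infty)$ unless indicated otherwise.
We write $\|\cdot\|$ for the $L^2$-norm, $C_0$ for the continuous functions that
vanish at infinity, and $\hat f(z):=\int e^{-zt}f(t)\dd t$ for the Laplace
transform (likewise for measures). The letter $C$ denotes constants whose value
may change. The problem of interest is
\begin{align}
J_\infty:=&\min \|x\|^2+\|u\|^2 \label{eq:LQR}\\
&\text{s.t.}~\dot x=Ax+Bu,~x(0)=x_0,~C_\text{x}x+C_\text{u}u\le b,~x,u\in L^2.\nonumber
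\end{align}
The real basis functions $\tau_1,\tau_2,\dots$ are subject to the two assumptions
of \cite{MD18}:
\begin{itemize}
\item[A1)] They are orthonormal in $L^2$.
\item[A2)] The vector $\tau^s:=(\tau_1,\dots,\tau_s)$ solves
$\dot\tau^s=M_s\tau^s$ for a constant matrix $M_s$.
\end{itemize}
Since oscillating functions enter in pairs, A2 is only required for infinitely
many $s$, and $s$ ranges over these values. Let $V^s$ be the span of
$\tau_1,\dots,\tau_s$, let $V:=\bigcup_s V^s$, and let
$V_+:=\{p\in V \mid p\ge0\}$. The lower bound $\tilde J_s\le J_\infty$ of
\cite{MD18} is the minimum of $\|x\|^2+\|u\|^2$ over all $x,u\in L^2$ with
\begin{align}
\int \big(\dot p\,x+p\,(Ax+Bu)\big)\dd t+p(0)x_0&=0,\quad\forall p\in V^s,\label{eq:dyn}\\
\int p\,(b-C_\text{x}x-C_\text{u}u)\dd t&\ge0,\quad\forall p\in V^s,~p\ge0.\label{eq:con}
\end{align}
We call the basis \emph{consistent} if $\tilde J_s\to J_\infty$ for every feasible
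problem \eqref{eq:LQR}.

A number $\lambda$ is an \emph{exponent} if $-\lambda$ is an eigenvalue of some
$M_s$. Its multiplicity $m(\lambda)\le\infty$ is the supremum of the algebraic
multiplicities, and $m(\lambda):=0$ if $\lambda$ is not an exponent. By A1 and A2,
exponents have positive real part, $m(\bar\lambda)=m(\lambda)$, and $V$ consists
of the real-valued finite combinations of the \emph{modes}
\begin{equation*}
t^ke^{-\lambda t},\qquad 0\le k<m(\lambda).
\end{equation*}
Conversely, every countably infinite family of modes of this kind yields a basis
by the Gram--Schmidt procedure. Both $V$ and $V_+$ are invariant under the shifts
$p\mapsto p(\cdot+t)$, $t\ge0$.

\section{Reduction to nonnegative test functions}\label{Sec:Red}
An \emph{obstruction} is a real function $g\in L^\infty$ that is negative on a set
of positive measure and satisfies
\begin{equation}
\int gp\dd t\ge0,\quad\forall p\in V_+.\label{eq:dual}
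\end{equation}

\begin{proposition}\label{Prop:Red}
Under A1 and A2 the following statements are equivalent.
\begin{itemize}
\item[1)] The basis is consistent.
\item[2)] $\tilde J_s\to J_\infty$ for all problems with two states and one input
in which $A$ is Hurwitz, $(A,B)$ is controllable, and the constraint is
$|u|\le b$ with $b>0$.
\item[3)] There is no obstruction.
\item[4)] Every nonnegative function in $L^1$ is an $L^1$-limit of elements of $V_+$.
\end{itemize}
If they hold, the minimizers belonging to $\tilde J_s$ converge in $L^2$ to the
minimizer of any feasible problem \eqref{eq:LQR}.
\end{proposition}

\begin{proof}
Statements 3) and 4) are equivalent by the Hahn--Banach theorem, and 1) implies 2).
The remaining implications are shown in three steps.

Step 1): Suppose that $g\in L^2+L^\infty$ satisfies \eqref{eq:dual} and is negative
on a set of positive measure. Extend $g$ by zero and convolve it with a
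nonnegative mollifier supported in $[0,\epsilon]$. The result is bounded and
continuous, satisfies \eqref{eq:dual} by the shift invariance of $V_+$, and is
negative somewhere if $\epsilon$ is small. Hence there is a continuous obstruction.

Step 2): We show that 3) implies 1). The sets defined by \eqref{eq:dyn} and
\eqref{eq:con} are closed, convex, and decreasing in $s$. Their elements $w_s$ of
least norm therefore satisfy $\|w_{s'}-w_s\|^2\le\tilde J_{s'}-\tilde J_s$ for
$s'>s$. Since $\tilde J_s\le J_\infty$, they converge to a pair $(x,u)$ of cost
$\lim\tilde J_s$ that satisfies \eqref{eq:dyn} and \eqref{eq:con} for all $s$. It
suffices to show that this pair is feasible for \eqref{eq:LQR}.

By Step 1, each component of $b-C_\text{x}x-C_\text{u}u$ is nonnegative. Equation
\eqref{eq:dyn} says that
\begin{equation*}
R(z):=z\hat x(z)-A\hat x(z)-B\hat u(z)-x_0
\end{equation*}
vanishes to order $m(\lambda)$ at each exponent. The convolution of two
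$L^2$-functions is bounded, so $R(z)/(1+z)^2=\hat r(z)$ for a bounded function $r$.
The components of $r$ and of $-r$ annihilate $V$, and 3) gives $r=0$. Thus $R=0$,
which means that $\dot x=Ax+Bu$ and $x(0)=x_0$.

Step 3): We show that 2) implies 3). Suppose that $g$ is a continuous obstruction
with $g(t_0)<0$, $t_0>0$. The function $y(t):=te^{-t/t_0}$ has its only maximum at
$t_0$. We can thus fix $b\in(0,y(t_0))$ such that $\int g\,(y-b)_+\dd t<0$. Choose
$T$ with $y\le b/2$ on $[T,\infty)$, and set
\begin{equation*}
\bar u:=\min\{y,b\}-\epsilon g\,1_{[0,T]},\qquad 0<\epsilon\|g\|_\infty\le b/2.
\end{equation*}
Then $\bar u\ge-b$ and $b-\bar u\ge\epsilon g$ everywhere, so $\bar u$ satisfies
\eqref{eq:con} for the constraint $|u|\le b$. We fix $\epsilon$ so small that
\begin{equation}
\|\bar u-y\|^2=\|(y-b)_++\epsilon g1_{[0,T]}\|^2<\|(y-b)_+\|^2.\label{eq:gain}
\end{equation}

Let $A$ be the $2\times2$ Jordan block with eigenvalue $-1/t_0$, and let $P>0$
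solve $A\T P+PA=-I$. For a generic vector $B_0$, the pair $(A,B_0)$ is controllable
and $(B_0\T P,A)$ is observable. By observability there is a vector $\xi$ with
$B_0\T Pe^{At}\xi=-y(t)$. Take $B:=\beta B_0$ and $x_0:=\xi/\beta$ with $\beta>0$.
The response to an input $u$ is $x=e^{At}\xi/\beta+\beta Gu$, where $G$ is the
convolution with $e^{At}B_0$. The adjoint of $G$ maps $e^{At}\xi$ to $-y$, and so
\begin{equation*}
\|x\|^2+\|u\|^2=\|u-y\|^2+\beta^2\|Gu\|^2+c_\beta,
\end{equation*}
with $c_\beta$ independent of $u$. Consequently
$J_\infty\ge\|(y-b)_+\|^2+c_\beta$, whereas
$\tilde J_s\le\|\bar u-y\|^2+\beta^2\|G\bar u\|^2+c_\beta$ for all $s$. For small
$\beta$, \eqref{eq:gain} gives $\sup_s\tilde J_s<J_\infty$.
\end{proof}

In particular, adding modes to a consistent basis preserves consistency.

\section{Convergence results}\label{Sec:Conv}
The criterion is centered at the infimum $\rho$ of the \emph{real} exponents. If
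real exponents exist and $\rho>0$, we put $m:=m(\rho)$, so that $m=0$ means that
the infimum is not attained. With $\lambda$ ranging over the exponents, let
\begin{gather*}
Z_+:=\{\lambda-\rho \mid \Re\lambda>\rho\},\qquad
Z_0:=\{\lambda-\rho \mid \Re\lambda=\rho,~\lambda\ne\rho\},\\
Z:=Z_+\cup Z_0,\qquad d(\omega):=\min\{1,\operatorname{dist}(i\omega,Z)\},\quad\omega\in\R.
\end{gather*}
Let $W$ be the complex span of the functions $t^ke^{-zt}$ with $z\in Z_+$ and
$k<m(\rho+z)$. We consider five conditions:
\begin{itemize}
\item[B1)] $0$ is a limit point of $Z_+$.
\item[B2)] $0$ is a limit point of $Z_0$.
\item[B3)] $\displaystyle\sum_{z\in Z_+}m(\rho+z)\frac{\Re z}{1+|z|^2}=\infty$.
\item[B4)] $\displaystyle\int_\R\frac{\log d(\omega)}{1+\omega^2}\dd\omega=-\infty$.
\item[B5)] $W$ is dense in $C_0$.
\end{itemize}

\begin{theorem}\label{Thm:Main}
Let A1 and A2 hold. If there is no real exponent, then $V_+=\{0\}$ and the basis
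is not consistent. If real exponents exist and $\rho>0$, the following holds.
\begin{itemize}
\item[1)] If $m=0$ or $m=\infty$, the basis is consistent.
\item[2)] If $2\le m<\infty$, the basis is consistent if and only if at least one
of B1--B4 holds.
\item[3)] If $m=1$, the basis is consistent if B1 or B5 holds. Provided that B2
fails, it is consistent only then.
\end{itemize}
Moreover, B3 implies B5, and the two are equivalent if the real parts in $Z_+$ are
bounded away from zero.
\end{theorem}

The last sentence is Sz\'asz's theorem \cite[Thm.~2]{Almira}, with multiplicities.
After the substitution $e^{-t}$ for $t$, deciding B5 in general is the classical
M\"untz--Sz\'asz problem for $C[0,1]$ with complex exponents, which we do not
attempt to solve. The only configuration with $\rho>0$ that the theorem leaves out
is the \emph{borderline configuration}: $m=1$, B2 holds, and B1 and B5 fail. The
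proof occupies the rest of this section.

\subsection{Sufficiency}
Let $g\in L^\infty$ satisfy \eqref{eq:dual}, and let $\gamma(t):=e^{-\rho t}g(t)$,
extended by zero to $t<0$. As $\rho>0$, the transform $\hat\gamma$ is analytic
near $0$. By Prop.~\ref{Prop:Red} we have to show that $\gamma\ge0$.

The functions $w=(1+t)^le^{-rt}$ with $r$ real and $0\le l<m(r)$ belong to $V_+$
and will be called \emph{weights}. A mode is \emph{subordinate} if it is $o(w)$ as
$t\to\infty$ for some weight $w$. The first lemma is Choquet's argument for adapted
spaces, cf.\ \cite[Ch.~2]{BCR}.

\begin{lemma}\label{Lem:Rep}
There is a positive measure $\mu$ on $[0,\infty)$ that integrates all weights and
satisfies $\int v\dd\mu=\int vg\dd t$ for every subordinate mode $v$.
\end{lemma}

\begin{proof}
Let $E$ be the space of real continuous functions $f$ with $|f|\le p$ for some
$p\in V_+$. The functional $v\mapsto\int vg\dd t$ is positive on $V\cap E$, and each
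element of $E$ has a majorant in $V\cap E$. By the extension theorem of M.~Riesz,
the functional has a positive extension $\ell$ to $E$. On the compactly supported
functions, which lie in $E$, the functional $\ell$ is given by a positive Radon
measure $\mu$.

Let $\phi_n\uparrow1$ be compactly supported continuous cutoffs with $\phi_n=1$ on
$[0,n]$. For a weight $w$ we have $\int\phi_nw\dd\mu\le\ell(w)$, so $w$ is
integrable. If $f$ is continuous and $f=o(w)$, then $|f-\phi_nf|\le\epsilon_nw$
with $\epsilon_n\to0$. Hence $\ell(f)=\lim\ell(\phi_nf)=\int f\dd\mu$. We apply
this to the real and imaginary parts of $v$.
\end{proof}

In the next lemma, case a) is classical, and case c), which is needed in
Sec.~\ref{Sec:Perron}, goes back to Linnik, cf.\ \cite{LO}.

\begin{lemma}\label{Lem:Mom}
Let $\nu$ be a finite positive measure on $\R$. Then $\nu=\gamma\dd t$ in each of
the following cases, in which $z_j\ne0$ and $z_j\to0$.
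\begin{itemize}
\item[a)] All moments of $\nu$ exist and equal those of $\gamma$.
\item[b)] $\nu$ is carried by $[0,\infty)$, $\Re z_j\ge0$, and
$\hat\nu(z_j)=\hat\gamma(z_j)$ for all $j$.
\item[c)] $\Re z_j=0$ and $\hat\nu(z_j)=\hat\gamma(z_j)$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
In case a) the $k$th moment is $O(k!\rho^{-k})$, so
$\int\cosh(\epsilon t)\dd\nu<\infty$ for $\epsilon<\rho$. Both Fourier transforms
are then analytic in a strip and have the same Taylor series. Hence they coincide.

In cases b) and c), suppose that $\int|t|^n\dd\nu<\infty$. By dominated convergence,
\begin{equation*}
\hat\nu(z_j)=\sum_{k\le n}\frac{(-z_j)^k}{k!}\int t^k\dd\nu+o(|z_j|^n),
\end{equation*}
so the moments of $\nu$ and $\gamma$ agree up to order $n$. By a), it suffices to
prove by induction that all moments are finite.

Case b): Write $z_j=x_j+iy_j$. Since $\hat\gamma'(0)$ is real,
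\begin{equation*}
\int\big(1-e^{-x_jt}+e^{-x_jt}(1-\cos y_jt)\big)\dd\nu
=\Re\big(\hat\gamma(0)-\hat\gamma(z_j)\big)=O(x_j+y_j^2).
\end{equation*}
Dividing by $x_j+y_j^2$ and applying Fatou's lemma gives
$\int\min\{t,t^2/2\}\dd\nu<\infty$. Thus the first moment is finite. Now let the
$n$th moment be finite, $n\ge1$. Taylor's formula yields
\begin{equation*}
\int t^{n+1}E_n(z_jt)\dd\nu=O(1),\qquad
E_n(\zeta):=\int_0^1(1-r)^ne^{-r\zeta}\dd r.
\end{equation*}
The convex function $(1-r)_+^n$ is a positive mixture of triangles $(a-r)_+$, whose
cosine transforms are nonnegative. Hence $\Re E_n\ge0$ on the imaginary axis and,
as $E_n$ is bounded and analytic, on the right half-plane. Since $E_n(0)>0$, Fatou's
lemma shows that the moment of order $n+1$ is finite.

Case c): Let $z_j=iy_j$, and let the moment of order $2n$ be finite, $n\ge0$. The
remainder $\cos x-\sum_{k\le n}(-1)^kx^{2k}/(2k)!$ has constant sign on $\R$. For
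$x=y_jt$ its $\nu$-integral is $O(y_j^{2n+2})$, because $\Re\hat\gamma(iy)$ is even
and analytic. By Fatou's lemma the moment of order $2n+2$ is finite.
\end{proof}

We now set $\nu:=e^{-\rho t}\mu$, with $\mu$ from Lemma~\ref{Lem:Rep}, and show in
each case that $\nu=\gamma\dd t$.

If $m=\infty$, all modes $t^ke^{-\rho t}$ are subordinate, and
Lemma~\ref{Lem:Mom}a) applies. If $m=0$, there are real exponents
$\rho+z_j\downarrow\rho$. The corresponding exponentials are subordinate, so
$\hat\nu(z_j)=\hat\gamma(z_j)$. By monotone convergence $\nu$ is finite, and
Lemma~\ref{Lem:Mom}b) applies.

If $1\le m<\infty$, then $\int(1+t)^{m-1}\dd\nu<\infty$, and the finite measure
$\nu-\gamma\dd t$ annihilates $W$. It vanishes under B5 by duality, and under B1 by
Lemma~\ref{Lem:Mom}b). Moreover, B3 implies B5. Indeed, under B3 the transform of
a finite measure annihilating $W$ is a bounded analytic function whose zeros
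violate the Blaschke condition.

If $2\le m<\infty$, the modes $e^{-(\rho+z)t}$, $z\in Z_0$, are subordinate as well.
Thus $\Phi:=\hat\nu-\hat\gamma$ vanishes on all of $Z$, and under B2 we use
Lemma~\ref{Lem:Mom}b) again. Finally, $\Phi$ is bounded and Lipschitz continuous on
$\Re z\ge0$, since $\nu$ has a first moment. Therefore
$|\Phi(i\omega)|\le Cd(\omega)$. Under B4 the logarithmic integral of $\Phi$
diverges, which forces $\Phi=0$. This proves all sufficiency claims.

\subsection{The form of nonnegative functions}
The following fact is well known, see \cite{BG} for recurrence sequences.

\begin{lemma}\label{Lem:Dom}
Let $0\ne p\in V_+$. Then there is a real exponent. If $1\le m<\infty$, the function
$e^{\rho t}p$ is the sum of an element of $W$ and a combination of the functions
$t^ke^{-zt}$ with $z\in Z_0\cup\{0\}$ and $k<m$.
\end{lemma}

\begin{proof}
Collecting the most slowly decaying modes gives $p=t^ke^{-\alpha t}(q(t)+o(1))$,
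where $q\ne0$ is a real trigonometric polynomial (with arbitrary real frequencies).
Since $\liminf_{t\to\infty}q\ge0$ and $q$ is almost periodic, $q\ge0$. Its mean value
is therefore positive. Hence $t^ke^{-\alpha t}$ is a mode, so either $\alpha>\rho$,
or $\alpha=\rho$ and $k<m$.
\end{proof}

Together with Prop.~\ref{Prop:Red}, this settles the case without real exponents.
It remains to construct obstructions in cases 2) and 3).

\subsection{The multiple case}
The next lemma is a half-plane version of the construction of smooth analytic
functions with given zeros by Carleson \cite{Carleson} and by Taylor and Williams
\cite{TW}. We include the proof because we need multiplicities and decay.

\begin{lemma}\label{Lem:Ann}
Suppose that B1--B4 all fail, and let $N\ge2$. There is a real function $\sigma$ on
$[0,\infty)$ with $|\sigma(t)|\le C(1+t)^{-N}$ and $\int\sigma\dd t=1$ that
annihilates $W$ and the functions $t^ke^{-zt}$ with $z\in Z_0$, $k\le N-2$.
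\end{lemma}

\begin{proof}
The open set $U:=\{d>0\}$ contains $0$ and has full measure. Note that $d(\omega)$
is the distance from $i\omega$ to the closed set $\overline Z\cup\{\Re z=-1\}$,
where $\overline Z$ is the closure of $Z$. The regularized distance
\cite[Ch.~VI, Thm.~2]{Stein} provides a smooth function $\Delta$ on $U$ with
$d/C\le\Delta\le Cd$ and $|\Delta^{(k)}|\le C_kd^{1-k}$. Put $h:=\log\Delta$. Then
$|h^{(k)}|\le C_kd^{-k}$ for $k\ge1$, and $h/(1+\omega^2)$ is integrable because B4
fails.

Let $O$ be the bounded outer function on $\Re z>0$ with boundary modulus $\Delta$.
Let $\Pi$ be the Blaschke product with a zero of order $m(\rho+z)$ at each
$z\in Z_+$; it exists because B3 fails. Define
\begin{equation*}
F(z):=\Pi(z)\left(\frac{O(z)}{1+z}\right)^{2N+2}.
\end{equation*}
We claim that on $U$, for each $k\ge1$,
\begin{equation}
\Big|\frac{\mathrm d^k}{\mathrm d\omega^k}\log F(i\omega)\Big|
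\le C_k(1+\omega^2)\,d(\omega)^{-k-1}.\label{eq:logder}
\end{equation}
Fix $\omega\in U$ and write $d=d(\omega)$. The triangle inequality gives
\begin{equation}
\frac1{|i\omega-z|^{k+1}}\le C_k\frac{1+\omega^2}{d^{k+1}}\,\frac1{1+|z|^2}
\qquad\text{if }|i\omega-z|\ge d/4.\label{eq:far}
\end{equation}
The derivative of $\log\Pi(i\omega)$ is $-2i\sum\Re z/|i\omega-z|^2$, summed over the
zeros. Its $k$th derivative is thus at most $C_k\sum\Re z/|i\omega-z|^{k+1}$ in
modulus, and \eqref{eq:far} applies.

Next, $\log O(i\omega)$ has real part $h$, and its imaginary part is the Hilbert
transform of $h$, up to sign and an additive constant. Split $h=\phi h+(1-\phi)h$,
where $\phi$ is a rescaled smooth cutoff that equals $1$ within distance $d/4$ of
$\omega$ and $0$ beyond distance $d/2$. On its support $|h|\le C/d$, so
$|(\phi h)^{(k+1)}|\le C_kd^{-k-2}$. The first part therefore contributes at most
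$C_kd\cdot d^{-k-2}$ to the $k$th derivative of the Hilbert transform. The second
part contributes at most
$C_k\int_{|y-\omega|\ge d/4}|h(y)|\,|y-\omega|^{-k-1}\dd y$, and \eqref{eq:far}
applies again. The derivatives of $\log(1+i\omega)$ are bounded. This proves
\eqref{eq:logder}.

With $D:=d^2/(1+\omega^2)\le1$, the right-hand side of \eqref{eq:logder} is at most
$C_kD^{-k}$, and $|F(i\omega)|\le CD^{N+1}$. Hence the derivatives of $F(i\omega)$ of
order $0,\dots,N$ are bounded by $CD$ on $U$. Since $d(\omega)\le|\omega-\omega_0|$
for $\omega_0\notin U$, the extension by zero is of class $C^N$ on $\R$. Its
derivatives up to order $N$ are integrable and vanish outside $U$.

The function $F$ lies in the Hardy space $H^2$. By the Paley--Wiener theorem,
$F=\hat\sigma_1$ for a function $\sigma_1$ on $[0,\infty)$, and Fourier inversion
gives $|\sigma_1|\le C(1+t)^{-N}$. The zeros of $F$ give the required annihilation,
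and $F(0)\ne0$. The functions to be annihilated form a set that is closed under
conjugation, so we may take $\sigma:=\Re(\sigma_1/F(0))$.
\end{proof}

Suppose that B3 fails and the real parts in $Z_+$ are bounded away from zero. Then
the lemma applies with $Z_0$ deleted and shows that B5 fails. This completes the
proof of the last sentence of Thm.~\ref{Thm:Main}.

Now let $2\le m<\infty$, let B1--B4 fail, and take $\sigma$ with $N=m+2$. Define
$\kappa(t):=t^{-m-1}$ for $t\ge1$. On $[0,1)$ let $\kappa$ be the polynomial of
degree less than $m$ for which $\int t^k\kappa\dd t=0$, $k=0,\dots,m-1$. For
$\psi:=\sigma*\kappa$ and any continuous $f=O((1+t)^{m-1})$ we have
\begin{equation*}
\int\psi f\dd t=\iint\sigma(r)\kappa(t)f(t+r)\dd r\dd t.
\end{equation*}
For polynomials of degree less than $m$ the integral over $t$ vanishes. For the
other functions listed in Lemma~\ref{Lem:Dom} the integral over $r$ vanishes. Hence
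$\int\psi e^{\rho t}p\dd t=0$ for all $p\in V_+$. On the other hand, by dominated
convergence,
\begin{equation*}
t^{m+1}\psi(t)=\int_0^{t/2}\sigma(r)\Big(\frac t{t-r}\Big)^{m+1}\dd r+O(1/t)\to1
\qquad(t\to\infty).
\end{equation*}
So $\psi>0$ on some interval $[T,\infty)$. The bounded function
$g:=-\psi e^{\rho t}1_{[0,T+1]}$ is negative on $(T,T+1)$, and
$\int gp\dd t=\int_{T+1}^\infty\psi e^{\rho t}p\dd t\ge0$ for $p\in V_+$. It is an
obstruction, which completes case 2).

\subsection{The simple case}
For $m=1$ we only have an annihilating measure without any rate of decay, and the
set $Z_0$ is arbitrary away from $0$. The obstruction comes instead from an
inequality of Harnack type.

\begin{proposition}\label{Prop:Harnack}
Let $m=1$, and suppose that B1, B2, and B5 fail. There is $L>0$ such that
$f:=e^{\rho t}p$ satisfies
\begin{equation*}
\sup_{t\ge0}\int_t^{t+L}f(r)\dd r\le2\int_0^{3L}f(r)\dd r,\qquad\forall p\in V_+.
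\end{equation*}
\end{proposition}

\begin{proof}
Fix $a>0$ with $|z|\ge2a$ for all $z\in Z$. We first bound the elements of $W$ by
their derivatives, then include the undamped terms, and finally use positivity.

Step 1): Since B5 fails, there is a complex measure $\sigma$ of total variation $1$
that annihilates $W$. Its transform $F$ is not identically zero, and $|F|\le1$ on
$\Re z>0$. Let $v\in W$ with $\|v\|_\infty=1$. The rational function $\hat v$ has no
pole in $|z|<2a$, and $|\hat v(z)|\le1/\Re z$ for $\Re z>0$.

To estimate $\hat v$ in the left half-plane we use Carleman's device of continuing a
transform by means of an annihilator. For $\Re\zeta>0$ and $|\zeta|<2a$, let
$y(t):=\int_0^te^{-\zeta(t-r)}v(r)\dd r$. Partial fractions for
$\hat y(z)=\hat v(z)/(z+\zeta)$ show that $y-\hat v(-\zeta)e^{-\zeta t}\in W$. Therefore
\begin{equation*}
|\hat v(-\zeta)F(\zeta)|=\Big|\int y\dd\sigma\Big|\le\frac1{\Re\zeta}.
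\end{equation*}
On the disc $|z|\le a$, the function $\log|\hat v(z)|$ is thus bounded above by
$-\log|\Re z|$ for $\Re z>0$, and by $-\log|\Re z|-\log|F(-z)|$ for $\Re z<0$. This
majorant does not depend on $v$, and it is integrable with respect to area. Indeed,
by subharmonicity,
\begin{equation*}
\frac1\pi\int_\R\frac{-\log|F(x+i\omega)|}{1+\omega^2}\dd\omega\le-\log|F(x+1)|,
\qquad x>0,
\end{equation*}
and the right-hand side is integrable over $0<x<a$. The sub-mean value inequality
for $\log|\hat v|$ on the disc now gives $|\hat v(0)|\le C$. In other words,
$|\int v\dd t|\le C\|v\|_\infty$ on $W$. Applying this to $\dot v(t+\cdot)\in W$ yields
\begin{equation*}
\|v\|_\infty\le C\|\dot v\|_\infty,\qquad\forall v\in W.
\end{equation*}

Step 2): Consider $f=c+q+v$, where $c$ is constant, $v\in W$, and $q$ is a
trigonometric polynomial without frequencies in $(-a,a)$. Bohr's inequality
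\cite{Bohr} states that $\|q\|_\infty\le\frac\pi{2a}\|\dot q\|_\infty$. As $\dot q$ is
almost periodic and $\dot v\to0$, we have $\|\dot q\|_\infty\le\|\dot f\|_\infty$, and
hence $\|\dot v\|_\infty\le2\|\dot f\|_\infty$. So there is a constant $K>0$ such that
all these functions satisfy
\begin{equation}
|f(t)-f(0)|\le K\|\dot f\|_\infty,\qquad t\ge0.\label{eq:Bohr}
\end{equation}

Step 3): Let $L:=2K$ and $f=e^{\rho t}p$ with $p\in V_+$. Let $\phi$ be piecewise
linear with $\phi(0)=\phi(3)=0$ and $\phi(1)=\phi(2)=1$, and put
\begin{equation*}
f_L(t):=\int_0^3\phi(r)f(t+Lr)\dd r,\quad
H(t):=\int_0^1f(t+Lr)\dd r,\quad S:=\int_0^3f(Lr)\dd r.
\end{equation*}
By Lemma~\ref{Lem:Dom}, both $f$ and $f_L$ have the form considered in Step 2. In
particular, $H^*:=\sup_{t\ge0}H(t)$ is finite. Integration by parts gives
$\dot f_L(t)=(H(t+2L)-H(t))/L$, so $\|\dot f_L\|_\infty\le H^*/L$. From $f\ge0$ and
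\eqref{eq:Bohr} we obtain
\begin{equation*}
H(t+L)\le f_L(t)\le f_L(0)+H^*/2\le S+H^*/2,\qquad t\ge0.
\end{equation*}
For $t\le L$ we have $H(t)\le S$. Hence $H^*\le2S$, which is the claim.
\end{proof}

It follows that $e^{\rho t}(2\cdot1_{[0,3L]}-1_{(3L,4L]})$ is an obstruction. This
completes the proof of Thm.~\ref{Thm:Main}.

\section{The borderline configuration}\label{Sec:Perron}
For $m\ge2$, Condition B2 implies consistency. For $m=1$ this depends on the
arithmetic of the frequencies. A real algebraic integer $\theta>1$ is a \emph{Perron
number} if all its other conjugates have modulus less than $\theta$, and a \emph{weak
Perron number} if they have modulus at most $\theta$. These numbers are familiar as
spectral radii of nonnegative integer matrices \cite{Lind}.

\begin{theorem}\label{Thm:Perron}
Let $\rho>0$ and $\theta>1$, and let the exponents be $\rho$ and
$\rho\pm i\theta^{-j}$, $j=0,1,2,\dots$, all simple. The basis is complete in $L^2$
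for every $\theta$. It is consistent if and only if $\theta$ is a weak Perron number.
\end{theorem}

Completeness holds because the exponents accumulate in the open right half-plane.
For the second claim, let $\Omega:=\{0\}\cup\{\pm\theta^{-j}\mid j\ge0\}$, and let
$\mathcal G$ be the compact group of all characters of the discrete group
$\mathbb Z[\theta^{-1}]$. The space $e^{\rho t}V$ consists of the real trigonometric
polynomials $f(t)=\sum_{\omega\in\Omega}a_\omega e^{i\omega t}$. Each of them extends
to the continuous function $f(\chi):=\sum a_\omega\chi(\omega)$ on $\mathcal G$. By
Kronecker's theorem the characters $e_t(\omega):=e^{i\omega t}$, $t\ge0$, are dense in
$\mathcal G$. Hence $f\ge0$ on $[0,\infty)$ if and only if $f\ge0$ on $\mathcal G$.

\subsection{Weak Perron numbers}
The idea is to represent a functional that is positive on $V_+$ by a measure on
$\mathcal G$, and to show that this measure only charges the characters $e_t$ with
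$t\in\R$.

Step 1): We recall why some power of a weak Perron number $\theta$ is a Perron number,
cf.\ \cite{Boyd}. Let $\Sigma$ be the set of conjugates of modulus $\theta$, and let
$l:=|\Sigma|$. The product of its elements is $\pm\theta^l$. Given $\eta\in\Sigma$, let
$\iota$ be an automorphism of the splitting field with $\iota(\theta)=\eta$. For
$\xi\in\Sigma$ we have $\xi\bar\xi=\theta^2$, so $\iota(\xi)\iota(\bar\xi)=\eta^2$,
which forces $\iota(\xi)\in\Sigma$. Thus $\iota$ permutes $\Sigma$ and fixes the
product, and so $\eta^l=\theta^l$. Hence $\theta^l$ is a Perron number. The modes
belonging to $\theta^l$ are among those belonging to $\theta$, so we may assume that
$\theta$ is a Perron number.

Step 2): Let $g\in L^\infty$ satisfy \eqref{eq:dual}, and let $\gamma=e^{-\rho t}g$ as
before. The functional $f\mapsto\int f\gamma\dd t$ is positive on a subspace of
$C(\mathcal G)$ that contains the constants. It is therefore represented by a finite
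positive measure $\mu$ on $\mathcal G$, so that
\begin{equation}
\int_{\mathcal G}\chi(\omega)\dd\mu(\chi)=\int e^{i\omega t}\gamma(t)\dd t,
\qquad\omega\in\Omega.\label{eq:repG}
\end{equation}
Let $\vartheta_j(\chi)\in(-\pi,\pi]$ be the argument of $\chi(\theta^{-j})$. Since
$\vartheta_j^2\le\frac{\pi^2}2(1-\cos\vartheta_j)$, \eqref{eq:repG} gives
$\int\vartheta_j^2\dd\mu=O(\theta^{-2j})$. Choose $\theta_*\in(1,\theta)$ larger than
the moduli of the other conjugates of $\theta$. Then
$\sum_j\theta_*^{2j}\vartheta_j^2$ is $\mu$-integrable, and so
\begin{equation}
\vartheta_j(\chi)=o(\theta_*^{-j})\quad\text{for $\mu$-almost every }\chi.\label{eq:small}
\end{equation}

Step 3): Fix $\chi$ with \eqref{eq:small}, and let $X^n+c_1X^{n-1}+\dots+c_n$ be the
minimal polynomial of $\theta$. The $c_k$ are integers, and
\begin{equation}
\theta^{-j}+c_1\theta^{-j-1}+\dots+c_n\theta^{-j-n}=0,\qquad j\ge0.\label{eq:rec}
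\end{equation}
Hence $\vartheta_j+c_1\vartheta_{j+1}+\dots+c_n\vartheta_{j+n}\in2\pi\mathbb Z$. As in
the theory of Pisot numbers \cite{Salem}, this expression tends to zero and so
vanishes for large $j$. For large $j$, the sequence $\vartheta_j$ is therefore a linear
combination of the sequences $\xi^{-j}$, where $\xi$ runs through the conjugates of
$\theta$. Each term can be isolated by a fixed combination of shifts of the sequence,
so each term is $o(\theta_*^{-j})$. This leaves only $\xi=\theta$.

Consequently $\chi(\theta^{-j})=e^{it\theta^{-j}}$ for large $j$, where
$t=t(\chi):=\lim_j\theta^j\vartheta_j(\chi)$ is real and measurable in $\chi$. The first
coefficient in \eqref{eq:rec} is $1$, so by backward induction the identity holds for
all $j\ge0$. Let $\nu$ be the image of $\mu$ under $\chi\mapsto t(\chi)$. By
\eqref{eq:repG}, Lemma~\ref{Lem:Mom}c) applies with $z_j=-i\theta^{-j}$ and gives
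$\gamma\dd t=\nu\ge0$. Thus there is no obstruction.

\subsection{All other numbers}
Let $\theta$ not be a weak Perron number. We will construct a finite positive measure
$\mu$ on $\mathcal G$ with
\begin{equation}
\int_{\mathcal G}\big(1-\Re\chi(\omega)\big)\dd\mu(\chi)=\omega^2,
\qquad\omega\in\Omega.\label{eq:quad}
\end{equation}
This suffices. Averaging $\mu$ with its image under $\chi\mapsto\bar\chi$, we get
$\int\chi(\omega)\dd\mu=K-\omega^2$ with $K:=\mu(\mathcal G)$. For $f\in e^{\rho t}V_+$
it follows that
\begin{equation*}
Kf(t)+\ddot f(t)=\int_{\mathcal G}f(e_t\chi)\dd\mu(\chi)\ge0.
\end{equation*}
Take a smooth bump $\phi\ge0$ with compact support in $(0,\infty)$, so narrow that
$K\phi+\ddot\phi$ is negative somewhere. Integration by parts shows that
$e^{\rho t}(K\phi+\ddot\phi)$ is an obstruction.

Case 1): $\theta$ is not an algebraic integer. Then
$1\notin\theta^{-1}\mathbb Z[\theta^{-1}]$. So there is a character $\chi$ of the
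discrete group $\R$ with $\chi(1)\ne1$ and $\chi(\theta^{-j})=1$ for all $j\ge1$. Let
$\chi_n(\omega):=\chi(\theta^n\omega)$. For $j\ge0$,
\begin{equation*}
\sum_{n\ge0}\theta^{-2n}\big(1-\Re\chi_n(\theta^{-j})\big)
=\theta^{-2j}\sum_{k\ge0}\theta^{-2k}\big(1-\Re\chi(\theta^k)\big).
\end{equation*}
The last sum is positive and finite. A multiple of $\sum_n\theta^{-2n}\delta_{\chi_n}$
therefore satisfies \eqref{eq:quad}.

Case 2): $\theta$ has a conjugate $\eta$ with $|\eta|>\theta$. Let
$\iota:\mathbb Q(\theta)\to\mathbb C$ be the embedding with $\iota(\theta)=\eta$, and let
$\alpha:=2\log\theta/\log|\eta|\in(0,2)$. Then
\begin{equation}
|\iota(\omega)|\le1\quad\text{and}\quad|\iota(\omega)|^\alpha=\omega^2,
\qquad\omega\in\Omega.\label{eq:alpha}
\end{equation}
We need a finite positive measure $\mu_1$ on $\R$ with
\begin{equation}
\int_\R(1-\cos rx)\dd\mu_1(r)=|x|^\alpha,\qquad|x|\le1.\label{eq:stable}
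\end{equation}
Its existence is the known fact that fractional Brownian motion locally has the
increments of a stationary process. Here is a short proof. Let $Q$ be the fourfold
convolution of $1_{[-1/2,1/2]}$, normalized by $Q(0)=1$. It is the characteristic
function of a symmetric probability measure, and $1-Q(x)=\frac32x^2-\frac34|x|^3$ for
$|x|\le1$. By scaling, $\int_0^\infty(1-Q(rx))r^{-1-\alpha}\dd r$ is a positive multiple
of $|x|^\alpha$. For $|x|\le1$,
\begin{equation*}
\int_0^1\frac{1-Q(rx)}{r^{1+\alpha}}\dd r
=\frac{3x^2}{2(2-\alpha)}-\frac{3|x|^3}{4(3-\alpha)}
=\frac{1-Q(r_0x)}{(2-\alpha)r_0^2},\qquad r_0:=\frac{2-\alpha}{3-\alpha}.
\end{equation*}
On $[-1,1]$, the function $|x|^\alpha$ is thus a mixture of the functions $1-Q(rx)$ with
respect to a finite positive measure. This gives \eqref{eq:stable}.

Now consider the characters
$\chi_{r,\varphi}(\omega):=\exp\big(ir\Re(e^{i\varphi}\iota(\omega))\big)$. By
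\eqref{eq:alpha} and \eqref{eq:stable},
\begin{equation*}
\int_0^{2\pi}\!\!\int_\R\big(1-\Re\chi_{r,\varphi}(\omega)\big)\dd\mu_1(r)\dd\varphi
=\omega^2\int_0^{2\pi}|\cos\varphi|^\alpha\dd\varphi,\qquad\omega\in\Omega.
\end{equation*}
A multiple of the image of $\mu_1\otimes\mathrm d\varphi$ satisfies \eqref{eq:quad}. This
completes the proof of Thm.~\ref{Thm:Perron}.

\section{Examples}\label{Sec:Ex}

\subsection{Real exponents and algebras}
Suppose that all exponents are real and bounded away from zero. By
Thm.~\ref{Thm:Main}, the basis is consistent if and only if
$\sum m(\lambda)/\lambda=\infty$, that is, if and only if it is complete. This covers
the Laguerre functions.

If $V$ is an algebra and $\lambda$ is any exponent, then $V$ contains
$|e^{-\lambda t}|^{2k}$ for all $k\ge1$. These functions alone span a consistent basis.
So every basis whose span is an algebra is consistent, and no density hypothesis is
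needed.

\subsection{Finitely many distinct exponents}
Such a basis is consistent if and only if some real exponent either has infinite
multiplicity or is strictly smaller than the real part of an exponent of infinite
multiplicity.

The Kautz functions, which repeat a single pair $\alpha\pm i\omega$ with $\omega\ne0$,
are complete. Yet $V_+=\{0\}$, so their lower bounds ignore the inequality constraints
for every $s$. Adding one function $e^{-rt}$ makes the basis consistent if $0<r<\alpha$,
and does not if $r\ge\alpha$.

\subsection{Damped sinusoids}
Let the exponent $1$ have finite multiplicity $m\ge1$, and let the other exponents be
$1\pm i\omega_j$, $j\ge1$, all simple. For $\omega_j=\sqrt j$ the basis is complete,
since $\sum1/\omega_j^2=\infty$. The gaps between the frequencies near $\omega$ are of
order $1/\omega$, so B4 fails, and the basis is not consistent for any $m$.

For $\omega_j=\log(j+1)$ we have $d(\omega)\le Ce^{-|\omega|}$, so B4 holds. This basis
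is consistent if and only if $m\ge2$, that is, if and only if it contains $te^{-t}$ in
its span.

\subsection{Cases that are not covered}
In Thm.~\ref{Thm:Perron} the consistent ratios include all $n^{1/k}$ with integers
$n\ge2$, $k\ge1$, and the inconsistent ones include all rationals that are not integers.
Both sets are dense in $(1,\infty)$. A criterion for the general borderline configuration
must therefore involve arithmetic, and we do not have one. We also have no necessary and
sufficient condition on the exponents when the real ones accumulate at zero. In both
situations Prop.~\ref{Prop:Red} remains valid, and the sufficient conditions can be
applied to any subfamily of the exponents.

\begin{thebibliography}{99}
\small
\bibitem{Almira} J.~M. Almira. M\"untz type theorems I. \emph{Surveys in Approximation
Theory}, 3:152--194, 2007.
\bibitem{BP} M.~L. Battagliola and O.~Peralta. Optimization-free concentrated
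matrix-exponentials. arXiv:2604.26304, 2026.
\bibitem{BG} J.~P. Bell and S.~Gerhold. The positivity set of a recurrence sequence.
arXiv:math/0506398, 2005.
\bibitem{BCR} C.~Berg, J.~P.~R. Christensen, and P.~Ressel. \emph{Harmonic Analysis on
Semigroups}. Springer, 1984.
\bibitem{Bohr} H.~Bohr. Ein allgemeiner Satz \"uber die Integration eines
trigonometrischen Polynoms. \emph{Prace Mat.-Fiz.}, 43:273--288, 1935.
\bibitem{Boyd} D.~W. Boyd. Irreducible polynomials with many roots of maximal modulus.
\emph{Acta Arith.}, 68:85--88, 1994.
\bibitem{Carleson} L.~Carleson. Sets of uniqueness for functions regular in the unit
circle. \emph{Acta Math.}, 87:325--345, 1952.
\bibitem{Lind} D.~A. Lind. The entropies of topological Markov shifts and a related class
of algebraic integers. \emph{Ergodic Theory Dynam. Systems}, 4:283--300, 1984.
\bibitem{LO} Yu.~V. Linnik and I.~V. Ostrovskii. \emph{Decomposition of Random Variables
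and Vectors}. American Mathematical Society, 1977.
\bibitem{MD16} M.~Muehlebach and R.~D'Andrea. Approximation of continuous-time
infinite-horizon optimal control problems arising in model predictive control --
supplementary notes. arXiv:1608.08823, 2016.
\bibitem{MD18} M.~Muehlebach and R.~D'Andrea. On the approximation of constrained linear
quadratic regulator problems and their application to model predictive control --
supplementary notes. arXiv:1803.05510, 2018.
\bibitem{Salem} R.~Salem. \emph{Algebraic Numbers and Fourier Analysis}. Heath, 1963.
\bibitem{Stein} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of
Functions}. Princeton University Press, 1970.
\bibitem{TW} B.~A. Taylor and D.~L. Williams. Zeros of Lipschitz functions analytic in the
unit disc. \emph{Michigan Math. J.}, 18:129--139, 1971.
\end{thebibliography}

\end{document}
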